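# Non-k-Interlaced SAT is Quasi-Polynomial for Every Fixed k.

Claude

*Autonomous unpublished manuscript*

**Abstract. Burckel proved that SAT is in P when no two conflicts between clauses are interlaced. We allow interlacing, and only forbid a bundle of $k$ independent conflicts to cross another such bundle. His condition is the case $k=1$. If some ordering of the clauses has this property, we solve SAT and weighted Max-SAT deterministically in time $2^{(k\log n)^{O(1)}}$, where $n$ is the input size. The algorithm is given $k$ but not the ordering. In particular, both problems are quasi-polynomial when the conflict graph has bounded or polylogarithmic sim-width, mim-width or clique-width.**

## 1. Introduction.

A *formula* is a list $F=[C_1,\dots,C_m]$ of clauses. Literals are nonzero integers, and $-l$ is the negation of $l$. Two clauses form a *conflict* when one contains a literal and the other contains its negation. The conflicts are the edges of the *conflict graph*. Burckel [1] drew them as arcs above the list. When no two arcs cross, he computed in polynomial time the number $\Gamma(F)$ of consistent choices of one literal occurrence per clause. He proposed to extend this geometric approach to interlaced formulas.

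His conflict graphs are outerplanar. Dynamic programming handles all conflict graphs of bounded treewidth, although SAT is W[1]-hard for this parameter [2]. Some dense conflict graphs are tractable for different reasons. Cliques are handled by counting [3], and graphs of bounded independence number by inclusion-exclusion (see [4]). Complete bipartite conflict graphs correspond to monotone duality [5], which Fredman and Khachiyan solved in quasi-polynomial time [6].

We give one geometric condition that covers all these cases, and a quasi-polynomial algorithm for it. The condition holds whenever the conflict graph has bounded *sim-width* [7], a parameter that is bounded when treewidth, clique-width or mim-width is. We know of no earlier quasi-polynomial algorithm even for conflict graphs of bounded clique-width. Algorithms based on the incidence graph, such as [8], do not apply: a formula without conflicts can have any incidence graph.

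Independent Set is quasi-polynomial on graphs of bounded sim-width, because these graphs have polylogarithmic *neighbor-depth* [9]. We show that SAT stays NP-complete on conflict graphs of logarithmic neighbor-depth, so another argument is needed. Ours borrows the branching on frequent literals from [6], the branching on heavy vertices from [10], and the two-party halving argument from [11].

## 2. Non-k-Interlaced Formulas.

**Definition.** *A* bundle *is a set of conflicts that is an induced matching of the conflict graph. It* joins *two disjoint sets of clauses if each of its conflicts has one end in each set. We call $F$* $k$-interlaced *if there are disjoint intervals $I_1<I_2<I_3<I_4$ of the list, a bundle of size $k$ joining $I_1$ to $I_3$, and a bundle of size $k$ joining $I_2$ to $I_4$. Otherwise $F$ is* non-$k$-interlaced.

For $k=1$ this is the definition of [1]. For example, $[(1),(2),(-1),(-2)]$ is 1-interlaced but non-2-interlaced. A formula whose conflict graph is complete multipartite has no bundle of size 2, so it is non-2-interlaced in every order.

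**Theorem 1.** *There is a deterministic algorithm which, given $k\ge1$ and a formula $F$ with positive integer weights on its clauses, of total size $n\ge4$, outputs an assignment in time $2^{(k\log n)^{O(1)}}$. If some permutation of $F$ is non-$k$-interlaced, this assignment minimizes the total weight of the false clauses. In particular, it then decides whether $F$ is satisfiable.*

A graph has *sim-width* at most $w$ if its vertices are the leaves of a tree, with internal nodes of degree 3, such that no bundle of size $w+1$ joins the two sides of a tree edge.

**Theorem 2.** *If the conflict graph of $F$ has sim-width at most $w$, then some permutation of $F$ is non-$(w+1)$-interlaced. Hence, given $w$ but no decomposition, SAT and weighted Max-SAT on these formulas are solvable in time $2^{((w+1)\log n)^{O(1)}}$.*

**Proof.** Draw the tree in the plane and list the clauses in the order of the leaves around it. Every tree edge cuts this cyclic order into two arcs. Let $I_1<I_2<I_3<I_4$ be nonempty intervals, and let $T_1,T_3$ be the smallest subtrees containing $I_1,I_3$.

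If $T_1$ and $T_3$ are disjoint, some edge separates $I_1$ from $I_3$. Otherwise they share an internal node. It has degree at least 2 in both, so they share an edge. This edge cuts the cyclic order once inside $I_1$ and once inside $I_3$, so it separates $I_2$ from $I_4$. In both cases, one of the two pairs is joined by no bundle of size $w+1$. Now apply Theorem 1. ∎

The proof of Theorem 1 is a recursion on the variables. We call a clause heavy when its neighborhood is likely to meet a suitable random set of clauses. Sections 3 and 4 choose this random set so that the other clauses fall into two unconnected groups, each of which misses 1% of the literals. Section 5 shows that either a short guess makes progress, or every heavy clause can be discarded or handed to one group.

We delete repeated literals and tautological clauses, which preserves the hypothesis. The algorithm does not rely on the order of the clauses, so in Sections 3 to 6 we assume that $F$ itself is non-$k$-interlaced. We write $N[C]$ for the set formed by $C$ and the clauses in conflict with it. A set of clauses *touches* $C$ if it meets $N[C]$. We fix
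$$s=\lceil\log_2(100n)\rceil,\quad K=200ks^2,\quad \varepsilon=\frac1{400K},\quad M=\frac{sK^2}{\varepsilon^2},\quad \gamma=\frac{\varepsilon}{256}.$$

## 3. The Cut.

**Definition.** *A partition $(S_1,S_2)$ of the clauses is* narrow *if every bundle joining $S_1$ to $S_2$ has size at most $4ks$.*

**Lemma 1.** *Give each clause a mass in $[0,1]$, with total mass $W\ge20$. There is a narrow partition in which both sides have mass at least $W/5$.*

**Proof.** Place the clauses on a circle. Call a pair of disjoint arcs *thin* if no bundle of size $2k$ joins them. Among four disjoint arcs in cyclic order, one of the two opposite pairs is thin. Indeed, at most one arc wraps around the end of the list, and one of its two intervals retains half of any bundle ending in it. So two pairs that are not thin would make $F$ $k$-interlaced.

Cut the circle greedily into four arcs of mass at least $W/5$. This is possible because each of the first three has mass at most $W/5+1\le W/4$. Name them $U,P,V,Q$ in cyclic order, with $(U,V)$ thin.

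While $|P|>1$, cut $P$ into halves $P_1,P_2$, with $P_1$ next to $U$. One of $(U,P_2)$ and $(P_1,V)$ is thin. In the first case move $P_2$ into $V$. Otherwise move $P_1$ into $U$. The largest size of a bundle joining $U$ to $V$ grows by less than $2k$. When $|P|=1$, move its clause into $U$, which adds at most 1. Then empty $Q$ in the same way.

The final partition $(U,V)$ has the required masses. Every bundle joining its sides has size at most $2k(2\lceil\log_2m\rceil+2)\le4ks$. ∎

A similar refinement of arcs is used for Independent Set in [12].

## 4. The Samplers.

**Definition.** *A* sampler *consists of a finite set of seeds and, for each seed, a family of sets of at most $M$ clauses that includes the empty set. To* draw in *a set $Y$ of clauses, choose a uniform seed, then choose uniformly among the largest members of its family that are contained in $Y$.*

Put $B=1+M\ln(n+1)$ and $H=(M+1)B$. For a given seed, let $r$ be the size of these largest members and $z$ their number. The *potential* of the sampler is the average over the seeds
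$$\Phi(Y)=\mathbb E[Br+\ln z].$$
Since $1\le z\le(n+1)^M$, we have $0\le\Phi(Y)\le H$.

**Lemma 2.** *Let $Y'\subseteq Y$ and $\delta=\Phi(Y)-\Phi(Y')$.*

*(i) A set drawn in $Y$ meets $Y\setminus Y'$ with probability at most $\delta$.*

*(ii) The probability of meeting any given set decreases by at most $\delta$ when we draw in $Y'$ instead of $Y$.*

**Proof.** Fix a seed. Let $\theta$ be the fraction of the largest members in $Y$ that are not contained in $Y'$. If $\theta<1$, the largest members in $Y'$ are exactly the remaining ones. Each becomes at least as likely, and $Br+\ln z$ drops by $-\ln(1-\theta)\ge\theta$. If $\theta=1$, then $r$ drops, so $Br+\ln z$ drops by at least 1. Averaging gives (i). Only the sets not contained in $Y'$ lose probability, which gives (ii). ∎

Fix a nonempty set $\Lambda$ of literals, closed under negation.

**Definition.** *A* transversal *of a list $\lambda\in\Lambda^h$ is a set of pairwise non-conflicting clauses that can be placed at distinct positions of the list, each clause containing the literal at its position. Some positions may stay empty. For a set $X$ of clauses and a uniform $\lambda$, let $h\,\alpha_h(X)$ be the expected size of a largest transversal contained in $X$.*

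We fix one placement for each transversal of each list. The number $\alpha_h(X)$ is nondecreasing in $X$, and it has two further properties.

**(A)** If $h\le h'$, then $\alpha_h(X)\ge\alpha_{h'}(X)$. To see this, restrict a largest transversal to $h$ random positions.

**(B)** With probability at most $\alpha_h(X)$, deleting the last position lowers the largest size of a transversal in $X$. Indeed, any position whose deletion lowers this size is occupied in every largest transversal, and the $h$ positions are symmetric.

Let $\Sigma_0$ be the sampler whose seeds are the lists in $\Lambda^K$ and whose families are their transversals. Its potential is $\Phi_0$. The next lemma is the main use of the geometry.

**Lemma 3.** *Let $Y^*$ be a set of clauses. Let $L$ be the set of its clauses that are touched with probability less than $\varepsilon$ by a set drawn from $\Sigma_0$ in $Y^*$. There is a narrow partition $(S_1,S_2)$ such that $\alpha_M(L\cap S_i)\le 0.98$ for $i=1,2$.*

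**Proof.** Give each clause, as its mass, the probability that it belongs to the drawn set. The total mass is $K\alpha_K(Y^*)$. If $\alpha_K(Y^*)<1/2$, put all clauses in $S_1$ and conclude by (A). Otherwise Lemma 1 gives a narrow partition whose sides have mass at least $K/10$. Suppose that $\alpha_M(L\cap S_1)>0.98$, the other case being symmetric. We construct a bundle that is too large.

Choose $\lambda\in\Lambda^M$ uniformly. Take a largest transversal of $\lambda$ in $L\cap S_1$, by a fixed rule. Write $E_i$ for its clause at position $i$, if there is one. Choose a uniform list of distinct positions $i_1,\dots,i_K$. The list $(-\lambda_{i_1},\dots,-\lambda_{i_K})$ is uniform in $\Lambda^K$. Use it as the seed to draw a set $J$ from $\Sigma_0$ in $Y^*$. Write $D_j$ for the clause of $J$ at position $j$, if there is one. When both exist, $E_{i_j}$ and $D_j$ form a conflict.

For a clause $D$, put
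$$d(D)=\frac1M\,\bigl|\{i: E_i\text{ exists and }E_i\in N[D]\}\bigr|.$$
This depends only on $\lambda$. Call $D$ *wild* if $d(D)>1/(2K)$.

• **Few clauses of $J$ are wild.** For $C\in L$, let $g_C(\lambda)$ be the probability, given $\lambda$, that $J$ touches $C$. Its mean is less than $\varepsilon$. Changing one entry of $\lambda$ changes $g_C$ by at most $K/M$, the probability that this position is selected. McDiarmid's bounded differences inequality [13] gives
$$\Pr[g_C>2\varepsilon]\le\exp(-2\varepsilon^2M/K^2)=e^{-2s}\le\frac1{100n}.$$
So, with probability at least $0.99$, we have $g_C(\lambda)\le2\varepsilon$ for all $C\in L$. For such a $\lambda$,
$$\mathbb E\Bigl[\sum_{D\in J}d(D)\Bigm|\lambda\Bigr]=\frac1M\sum_{i:\,E_i\text{ exists}}\mathbb E\bigl[\,|J\cap N[E_i]|\bigm|\lambda\bigr]\le2\varepsilon K.$$
The conditional expected number of wild clauses in $J$ is then at most $4\varepsilon K^2=K/100$. The unconditional one is therefore at most $K/50$.

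• **The other clauses have few neighbors among the $E_{i_j}$.** Call the outcome *bad* if some clause $D$ that is not wild has $E_{i_j}\in N[D]$ for at least $s$ values of $j$. Given $\lambda$, the clause $D$ and the $s$ values, this has probability at most $d(D)^s$. So a bad outcome has probability at most $nK^s(2K)^{-s}\le1/100$.

• **The bundle.** Call $j$ *good* if $E_{i_j}$ and $D_j$ exist, $D_j\in S_2$, and $D_j$ is not wild. On average, at least $K/10$ clauses of $J$ lie in $S_2$, and fewer than $K/50$ of the $E_{i_j}$ are missing. Counting zero for bad outcomes, the expected number of good indices is at least
$$\frac K{10}-\frac K{50}-\frac K{50}-\frac K{100}=\frac K{20}.$$
Fix an outcome that is not bad and has at least $K/20$ good indices. Link two distinct good indices $j,j'$ if $E_{i_{j'}}\in N[D_j]$ or $E_{i_j}\in N[D_{j'}]$. This graph has average degree at most $2(s-1)$. By Turán's theorem, it has an independent set of size at least $K/(40s)=5ks$.

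The clauses of a transversal are distinct and pairwise non-conflicting. So the conflicts $\{E_{i_j},D_j\}$, for $j$ in this independent set, form a bundle joining $S_1$ to $S_2$. This contradicts narrowness. ∎

Given $Y^*,L,S_1,S_2$ as in Lemma 3, we define three more samplers.

- For $i=1,2$, the seeds of $\Sigma_i$ are the lists in $\Lambda^{M-1}$. Its families are their transversals contained in $L\cap S_i$.
- The sampler $\Sigma_3$ has one seed. Its family consists of the vertex sets of the bundles joining $S_1$ to $S_2$. These sets have size at most $8ks\le M$.

Let $p_Y(X)$ be the probability that $X$ meets a set drawn in $Y$ from one of $\Sigma_0,\dots,\Sigma_3$, chosen uniformly.

**Lemma 4.** *Let $Y\subseteq Y^*$ satisfy $\Phi_0(Y)\ge\Phi_0(Y^*)-\varepsilon/2$. Let $Z\subseteq Y$ satisfy $p_Y(N[C])<\varepsilon/8$ for all $C\in Z$. Then there is no conflict between $Z\cap S_1$ and $Z\cap S_2$, and at most $0.99|\Lambda|$ literals of $\Lambda$ occur in each $Z\cap S_i$.*

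**Proof.** When drawing in $Y$, each of the four samplers touches any given $C\in Z$ with probability less than $\varepsilon/2$. Lemma 2(ii), applied to $\Sigma_0$, gives $Z\subseteq L$.

A set drawn from $\Sigma_3$ touches an end of every conflict between $Y\cap S_1$ and $Y\cap S_2$, since otherwise its bundle could be enlarged. So each such conflict has an end that is touched with probability at least $1/2$. This end is not in $Z$.

Suppose that more than $0.99|\Lambda|$ literals of $\Lambda$ occur in $Z\cap S_i$. For each such literal $l$, fix a clause $C_l\in Z\cap S_i$ containing it. Choose $\lambda\in\Lambda^M$ uniformly, and draw $J$ from $\Sigma_i$ in $Y$ with the first $M-1$ entries as the seed. The last entry $l$ is independent of $J$. So, with probability at least $0.99(1-\varepsilon)>0.98$, the clause $C_l$ exists and $J$ does not touch it. In that case $J\cup\{C_l\}$ is a larger transversal of $\lambda$ in $Y\cap L\cap S_i$. By (B), $\alpha_M(Y\cap L\cap S_i)>0.98$, contrary to Lemma 3. ∎

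## 5. Moves and Splits.

The recursion will treat a clause on only some of its variables. Erasing its other literals would erase conflicts and could create large bundles. So we keep these literals, and regard their values as fixed but unknown.

**Definition.** *A* task *is a pair $(Y,A)$ of a set of clauses and a set of variables. Let $b$ be an assignment of the variables outside $A$. A* solution *of $(Y,A,b)$ is an assignment $a$ of $A$ that minimizes the weight of the clauses of $Y$ that are false under $(a,b)$. The triple is* sound *if, for every solution $a$, every clause of $Y$ that is true under $(a,b)$ has a true literal over $A$.*

The triple formed by all the clauses, all the variables and the empty $b$ is sound. The algorithm sees only $(Y,A)$. It can compute the *visible cost* of $a$, which is the weight of the clauses of $Y$ with no true literal over $A$. This is at least the actual cost, and equal to it for the solutions of a sound triple. Hence:

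**(C)** If a list of assignments contains a solution of a sound triple, then every member of least visible cost is a solution.

**Definition.** *A* move *is a consistent set $\rho$ of literals. Applying it removes its variables from $A$. It also removes from $Y$ the clauses that it* decides: *those containing a literal of $\rho$, and those whose literals all have their negations in $\rho$. The values that $\rho$ gives to variables of $A$ are added to $b$. The move is* valid *if $(a,b)$ makes all of $\rho$ true for some solution $a$.*

A move may contain literals over variables outside $A$.

**Lemma 5.** *A valid move $\rho$ turns a sound triple into a sound triple. The new solutions, extended by $\rho$, are exactly the old solutions that agree with $\rho$.*

**Proof.** The decided clauses contribute a constant to the cost of the assignments that agree with $\rho$, and one of these assignments is a solution. This gives the second statement. A remaining clause that is true for such a solution has a true literal over $A$. This literal is not in $\rho$, so its variable has not been removed. ∎

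A *sample* $\sigma$ is a list of $q=\lceil\gamma^{-2}\ln(12n)\rceil$ sets of at most $M$ clauses. Write $\sigma(X)$ for the fraction of them that meet $X$. Given a task $(Y,A)$, a sample determines the following objects.

A clause $C\in Y$ is *heavy* if $\sigma(N[C])\ge26\gamma$, and *light* otherwise. Let $A_0$ be the set of variables outside $A$. Let $A_3$ be the set of variables of $A$ that do not occur with both signs in light clauses.

For any other variable, the light clauses containing it are connected in the conflict graph. Divide the components of the graph of light clauses into two groups. Let $A_i$, for $i=1,2$, be the set of variables of $A\setminus A_3$ that occur in group $i$. We choose the groups so as to minimize $\max(|A_1|,|A_2|)$, which takes polynomial time by the subset-sum dynamic program. The sets $A_0,\dots,A_3$ partition the variables, and no light clause of group $i$ contains a variable of $A_{3-i}$.

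Let $C^j$ be the set of literals of $C$ over $A_j$. For a set $T$ of literals, let $-T$ be the set of their negations, and let $O(T)$ be the set of clauses that meet $-T$. The *moves of $\sigma$* are the single literals and, for each heavy clause $C$, the sets
$$-C,\qquad -C^j\quad(0\le j\le3),\qquad -(C^3\setminus\{l\})\quad(l\in C^3).$$
There are $O(n)$ of them.

A second sample $\sigma'$ then determines a *split*, with ties broken by a fixed rule.

- For a heavy clause $C$, let $j(C)$ be an index maximizing $\sigma'(O(C^j))$.
- A literal $l$ over $A_3$ is *forced* if $\sigma'(O(\{l\}))\ge2\gamma$.
- The move $\pi$ takes one literal for each variable of $A_3$. It takes a forced literal if there is one, otherwise a literal occurring in a light clause if there is one, and otherwise the positive literal.
- For $i=1,2$, the set $Y_i$ consists of the clauses not decided by $\pi$ that are light in group $i$, or heavy with $j(C)=i$.

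**Lemma 6.** *Let $(Y,A,b)$ be sound. Let $p(X)$ be the probability that $X$ meets some given random subset of $Y$. Assume that:*

*(i) $\sigma$ is within $\gamma$ of $p$ on all the sets $N[C]$;*

*(ii) $\sigma'$ is within $\gamma$ of $p$ on all the sets $O(C^j)$ and $O(\{l\})$;*

*(iii) no valid move of $\sigma$ decides a set $X$ of clauses with $p(X)\ge\gamma$.*

*Then there are $b_1,b_2$ such that $(Y_1,A_1,b_1)$ and $(Y_2,A_2,b_2)$ are sound. Moreover, for any solutions $a_1,a_2$ of these triples, $(a_1,a_2,\pi)$ is a solution of $(Y,A,b)$.*

**Proof.** The function $p$ is monotone and subadditive.

• **Heavy clauses.** Let $C$ be heavy, so that $p(N[C])\ge25\gamma$. Together with $b$, a solution either makes some $l\in C$ true or makes $C$ false. So one of the moves $\{l\}$ and $-C$ is valid, and (iii) gives $p(\{C\})<\gamma$.

Since $N[C]=\{C\}\cup O(C^0)\cup\dots\cup O(C^3)$, some $j$ has $p(O(C^j))>6\gamma$. By (ii),
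$$p\bigl(O(C^{j(C)})\bigr)>4\gamma.$$
The move $-C^{j(C)}$ decides all the clauses of $Y$ in this set, so it is not valid. Therefore:

$(*)$ For every solution $a$ and every heavy $C$, some literal of $C^{j(C)}$ is true under $(a,b)$.

Similarly, if $l$ is forced, then $p(O(\{l\}))\ge\gamma$. So the move $\{-l\}$ is not valid, and every solution makes $l$ true.

• **The move $\pi$ is valid.** Take a solution $a$ that agrees with $\pi$ on as many variables as possible. Suppose that it makes a literal $l$ true while $-l\in\pi$. Then $-l$ is not forced. By the definition of $\pi$, the literal $l$ is not forced either, and it occurs in no light clause.

Now make $l$ false. No light clause becomes false. By $(*)$, the heavy clauses with $j(C)\ne3$ stay true. If $j(C)=3$ and $l\in C$, then
$$p\bigl(O(C^3\setminus\{l\})\bigr)\ge p(O(C^3))-p(O(\{l\}))>4\gamma-3\gamma=\gamma.$$
So $-(C^3\setminus\{l\})$ is not valid, and $C$ has another true literal. The new assignment is thus a solution that is closer to $\pi$, a contradiction.

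• **The two sides.** Apply $\pi$. By Lemma 5 we obtain a sound triple $(Y',A_1\cup A_2,b')$, whose solutions still satisfy $(*)$. In particular, $\pi$ has decided the heavy clauses with $j(C)=3$, and $b$ satisfies those with $j(C)=0$. The other clauses of $Y'$ form $Y_1\cup Y_2$.

Fix a solution $(y_1,y_2)$ of this triple. Put $b_1=(b',y_2)$ and $b_2=(b',y_1)$. Under $(a_1,y_2,b')$, the values of the clauses of $Y_2$ do not depend on $a_1$: the light ones have no variable in $A_1$, and the heavy ones are satisfied by $y_2$. Hence $a_1$ is a solution of $(Y_1,A_1,b_1)$ if and only if $(a_1,y_2)$ is a solution of $(Y',A_1\cup A_2,b')$.

In that case, $a_1$ satisfies every heavy clause of $Y_1$ by $(*)$. Every true light clause of $Y_1$ has a true literal over $A_1\cup A_2$, hence over $A_1$. So $(Y_1,A_1,b_1)$ is sound. The second triple is symmetric.

Finally, let $a_1,a_2$ be solutions of the two triples. Each clause of $Y_i$ has the same value under $(a_1,a_2,b')$ as under $(a_i,b_i)$, since it is either satisfied by $a_i$ or has no variable in $A_{3-i}$. So $(a_1,a_2)$ costs no more than $(y_1,y_2)$, and it is a solution. Lemma 5 extends it by $\pi$. ∎

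## 6. The Method.

Put $t=\lceil H/\gamma\rceil$ and $\tau=t(\lceil2H/\varepsilon\rceil+1)$. All the parameters refer to the original formula. The cuts and the samplers appear only in the analysis. The algorithm tries every sample and does not test the validity of its moves.

```
Solve(Y, A)
1. If A is empty, return the empty assignment.
2. Start a list of candidates with an arbitrary assignment of A.
3. For every sequence of at most τ moves, each a move of some
   sample for the task obtained so far, and for every pair
   of samples σ, σ' for the final task:
      Compute the split π, (Y1, A1), (Y2, A2).
      If |A1| and |A2| are both at most 0.99 |A|:
         Combine Solve(Y1, A1), Solve(Y2, A2), π and the
         values fixed by the moves into a new candidate.
4. Return a candidate of least visible cost for (Y, A).
```

In step 3, $A$ denotes the set given to the call. The value of a variable removed by a move is the one it received when it was removed.

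**Proof of Theorem 1.** We call `Solve` on all the clauses and all the variables.

• **Complexity.** The numbers $M,q,\tau$ are polynomial in $k\log n$. There are at most $(n+1)^{Mq}$ samples, each with $O(n)$ moves. So step 3 has $2^{(k\log n)^{O(1)}}$ iterations. The recursion has depth $O(\log n)$, which gives the stated time.

• **Correctness.** We show by induction on $|A|$ that `Solve`$(Y,A)$ returns a solution of $(Y,A,b)$ whenever this triple is sound. The case $A=\emptyset$ is clear. Otherwise, by (C), it suffices to find one iteration of step 3 that produces a solution.

Let $\Lambda$ be the set of literals over $A$. It defines $\Sigma_0$ and $\Phi_0$. Call a move *legal* if it is valid and is a move of some sample for the current task. We choose legal moves in two stages.

*First stage.* As long as some sequence of at most $t$ legal moves lowers $\Phi_0$ by more than $\varepsilon/2$, apply it. This happens at most $2H/\varepsilon$ times. Let $Y^*$ be the resulting set of clauses. Lemma 3 gives $L,S_1,S_2$, and hence the samplers $\Sigma_1,\Sigma_2,\Sigma_3$. They stay fixed from now on.

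*Second stage.* Let $X$ be the current set of clauses and let $p=p_X$. A sample of $q$ independent draws differs from $p$ by more than $\gamma$ on a given set with probability at most $2e^{-2q\gamma^2}$, by Hoeffding's inequality. So, for any $6n$ prescribed sets, some sample is within $\gamma$ of $p$ on all of them.

Choose such a sample $\sigma$ for the sets $N[C]$. If a valid move of $\sigma$ decides a set of $p$-value at least $\gamma$, apply it and repeat with the new set of clauses. By Lemma 2(i), each such move lowers the average of the four potentials by at least $\gamma$. So this stage stops after at most $t$ moves, and the two stages together use at most $\tau$.

At the end, the current triple is sound by Lemma 5, and conditions (i) and (iii) of Lemma 6 hold. Choose $\sigma'$ satisfying (ii). This is possible because the sets in (ii) are already determined by $\sigma$, and there are at most $6n$ of them.

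It remains to check the sizes. The stopping rule of the first stage gives $\Phi_0(X)\ge\Phi_0(Y^*)-\varepsilon/2$. Every light clause has $p(N[C])<27\gamma<\varepsilon/8$. So Lemma 4 applies to the set of light clauses.

Each light component therefore lies in $S_1$ or in $S_2$. If we group the components accordingly, at most $0.99|\Lambda|/2=0.99|A|$ variables of $A$ occur with both signs in each group. The grouping chosen by the algorithm is at least as balanced, so the test in step 3 succeeds.

By Lemma 6 and the induction hypothesis, the two recursive calls and $\pi$ give a solution of the current triple. By Lemma 5, the values fixed by the moves extend it to a solution of $(Y,A,b)$. ∎

## 7. Limits.

The *neighbor-depth* of a graph [9] is 0 for the empty graph, and the maximum over the components for a disconnected graph. For a connected graph $G$, it is the least $d$ such that, for some vertex $v$, the graph $G-v$ has neighbor-depth at most $d$ and $G-N[v]$ has neighbor-depth at most $d-1$.

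**Theorem 3.**

*(i) If SAT on non-2-interlaced formulas is in P, then so is monotone duality.*

*(ii) Computing $\Gamma$ on non-2-interlaced formulas, with repeated literals allowed as in [1], is NP-hard under Turing reductions.*

*(iii) SAT is NP-complete on formulas of size $n$ whose conflict graph has neighbor-depth $O(\log n)$.*

No polynomial algorithm is known for monotone duality. The best bound we know is $n^{O(\sqrt{\log n/\log\log n})}$ [14].

**Proof.** (i) Two set families $\mathcal A,\mathcal B$ are dual when each member of $\mathcal B$ meets all the members of $\mathcal A$, and each set meeting all the members of $\mathcal A$ contains a member of $\mathcal B$. Check the first condition directly. Then take $\mathcal A$ as positive clauses and $\mathcal B$ as negative clauses. The conflict graph is complete bipartite, and the formula is unsatisfiable exactly when the second condition holds.

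(ii) Take any formula $F$ with $m$ clauses, and repeat each literal occurrence $r$ times. For all $i<j$, add a new variable to $C_i$ and its negation to $C_j$. The resulting formula $F_r$ has a complete conflict graph. The number $\Gamma(F_r)$ is a polynomial in $r$ of degree at most $m$, in which the coefficient of $r^m$ is $\Gamma(F)$. Its values at $r=1,\dots,m+1$ thus determine whether $F$ is satisfiable.

(iii) The construction is a variant of the graphs of Pohoata [15] and Davies [16]. Take a formula over $x_1,\dots,x_h$. For each $c$, create a *selector* $(u_c,v_c)$. For each clause $C$, create a *row*, with its own variables $w_0,\dots,w_h$, consisting of the following clauses:

- $(w_0)$ in column $0$, and $(-w_h)$ in column $h+1$;
- $(-w_{c-1},w_c,-u_c)$ in column $c$, unless $-x_c\in C$;
- $(-w_{c-1},w_c,-v_c)$ in column $c$, unless $x_c\in C$.

Suppose that $x$ satisfies the original formula. Put $v_c=x_c$ and $u_c=\lnot x_c$. In the row of $C$, choose a column $c$ where $C$ has a true literal, and make $w_j$ true exactly for $j<c$. This satisfies the new formula.

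Conversely, given a satisfying assignment of the new formula, put $x_c=\lnot u_c$. When $x_c$ is true, the selector makes $v_c$ true. If $x$ falsified $C$, its row would force $w_0,w_1,\dots,w_h$ to be true in turn, contradicting $(-w_h)$.

The selector $(u_c,v_c)$ conflicts with exactly the row clauses of column $c$. All other conflicts join consecutive columns of one row. A connected induced subgraph without selectors lies in one row, with at most two vertices per column. Its treedepth, and hence its neighbor-depth, is $O(\log h)$.

In a connected induced subgraph with $a\ge1$ selectors, choose the median selector. Deleting its closed neighborhood empties its column and leaves components with at most $a/2$ selectors. Induction on the number of vertices bounds the neighbor-depth by $\lceil\log_2(a+1)\rceil+O(\log h)$. ∎

## 8. Conclusion.

Satisfiability remains quasi-polynomial under any amount of interlacing, as long as no two large bundles cross. This holds even when $k$ is polylogarithmic. We have not optimized the exponent, which is large, and for $k=1$ the algorithm of [1] is much faster. By Theorem 3(ii), its counting of choices cannot reach $k=2$ in polynomial time unless P = NP.

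One natural case is left open. Suppose that we forbid two conflicts to cross only when together they form a bundle. Independent Set is quasi-polynomial on such ordered graphs [12]. Our proof does not cover these formulas, and we do not know whether SAT is quasi-polynomial on them.

&nbsp;

[1] S. Burckel, Non-Interlaced SAT is in P, arXiv preprint (March 2018).

[2] R. Ganian, S. Szeider, New width parameters for SAT and #SAT, Artificial Intelligence, 295 (2021), 103460.

[3] K. Iwama, CNF satisfiability test by counting and polynomial average time, SIAM J. Comput., 18 (1989), pp. 385-391.

[4] Y. Filmus, E.A. Hirsch, A. Riazanov, A. Smal, M. Vinyals, Proving unsatisfiability with hitting formulas, arXiv:2302.06241.

[5] N. Galesi, O. Kullmann, Polynomial time SAT decision, hypergraph transversals and the hermitian rank, SAT 2004, LNCS 3542.

[6] M.L. Fredman, L. Khachiyan, On the complexity of dualization of monotone disjunctive normal forms, J. Algorithms, 21 (1996), pp. 618-628.

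[7] D.Y. Kang, O. Kwon, T.J.F. Strømme, J.A. Telle, A width parameter useful for chordal and co-comparability graphs, arXiv:1606.08087.

[8] S.H. Sæther, J.A. Telle, M. Vatshelle, Solving MaxSAT and #SAT on structured CNF formulas, arXiv:1402.6485.

[9] B. Bergougnoux, T. Korhonen, I. Razgon, New width parameters for Independent Set: one-sided-mim-width and neighbor-depth, arXiv:2302.10643.

[10] P. Gartland, D. Lokshtanov, Independent Set on $P_k$-free graphs in quasi-polynomial time, FOCS 2020. See also M. Pilipczuk, M. Pilipczuk, P. Rzążewski, SOSA 2021.

[11] A.V. Aho, J.D. Ullman, M. Yannakakis, On notions of information transfer in VLSI circuits, STOC 1983.

[12] P.R. Bieliński, M. Piecyk, P. Rzążewski, Maximum Weight Independent Set in hereditary classes of ordered graphs, arXiv:2604.24343.

[13] C. McDiarmid, On the method of bounded differences, Surveys in Combinatorics (1989), pp. 148-188.

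[14] Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time, arXiv:2612.11633.

[15] A.C. Pohoata, Unavoidable induced subgraphs of large graphs, senior thesis, Princeton University (2014).

[16] J. Davies, construction in the Oberwolfach report of the workshop Graph Theory (2022).
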